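\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sph}{\mathcal S^{d-1}}
\newcommand{\lmax}{\lambda_{\max}}
\DeclareMathOperator{\artanh}{artanh}

\title{On the Maximum Learning Rate of Wide ReLU Networks:\\ An Integral Operator Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the stepsize $\eta$ of gradient descent (GD) can be for a wide two-layer ReLU network with both layers trained. Let $\lambda$ be the top eigenvalue of the initial tangent kernel. Lewkowycz et al.\ proposed that the maximum stepsize is $c_{\rm act}/\lambda$, with a constant set by the activation, and conjectured that $c_{\rm act}\approx12$ is typical for ReLU.

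We show that no such constant exists, even for a fixed architecture and a fixed balanced initialization. For inputs uniform on the sphere in fixed dimension, the threshold is $4/\lambda$, whatever the ratio of the width to the sample size. Above it the empirical risk diverges doubly exponentially. Below it the iterates stay bounded for polynomially many steps. For $3.4\le\eta\lambda<4$ we find a collapse phase, in which the weights and the kernel shrink to $o(1)$; with zero labels the risk then converges to zero. On a single example with any bounded label, the same network reaches zero risk at stepsizes up to order $d^{1/8}/\lambda$, where $d$ is the input dimension. The threshold is found by splitting the prediction error along the eigenspaces of an integral operator, which reduces training to a map of the plane.
\end{abstract}

\section{Introduction}

Neural networks are often trained with stepsizes that their linearized theory does not allow. A wide network follows the linear dynamics of its tangent kernel when $\eta\lambda<2$ \cite{JGH,DZPS}, and these dynamics are unstable when $\eta\lambda>2$. Lewkowycz et al.\ \cite{LBDSG} observed that the network itself can survive: the risk spikes, the kernel shrinks, and training resumes. This \emph{catapult} phase ends at a maximum stepsize $\eta_{\max}$, beyond which the risk diverges.

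For a linear network they derived $\eta_{\max}=4/\lambda$. For nonlinear networks they wrote $\eta_{\max}=c_{\rm act}/\lambda$, measured $c_{\rm act}\approx12$ in their ReLU experiments, and conjectured that this value is typical of ReLU. Later convergence guarantees for the square loss stop at $4/\lambda$ \cite{ZLRB,MCL}, and Meltzer et al.\ \cite{MCL} point to the gap between $4$ and $12$ as unexplained. We address the question behind the conjecture: does ReLU determine a constant $c_{\rm act}$, and does it push the threshold beyond $4$?

Our starting point is the functional view of Su and Yang \cite{SY}. For stable stepsizes, they compared GD with the powers of an integral operator that depends only on the input distribution. They split the error along its eigenspaces and bounded the motion of the weights by the accumulated error. The smallest eigenvalue of the kernel matrix plays no role, so their rates do not deteriorate with the sample size. We apply this idea to unstable stepsizes. There the powers of the operator single out its top eigenspace, so the prediction error becomes essentially rank one by itself. For uniform inputs, the nonlinear response of the network to this rank-one error can be computed exactly.

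\paragraph{Contributions}
We fix one architecture and one initialization, and prove the following.
\begin{itemize}
\item For uniform inputs and every $\eta\lambda>4$, GD diverges with high probability (Theorem~\ref{thm:diverge}). The labels are arbitrary, and the width and the sample size only need to exceed a constant. The same holds for all nearby input distributions (Corollary~\ref{cor:near}).
\item For $2<\eta\lambda<4$, the spike subsides and the iterates stay bounded for polynomially many steps (Theorem~\ref{thm:bounded}). If $\eta\lambda\le3$, the network returns to a shrunken copy of its initialization. If $\eta\lambda\ge3.4$, it collapses towards the origin. With zero labels, $4/\lambda$ separates convergence from divergence over infinite time (Corollary~\ref{cor:zero}).
\item On one training example, GD reaches zero risk for values of $\eta\lambda$ that grow without bound with the dimension (Theorem~\ref{thm:single}). Hence the constant depends on the data.
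\end{itemize}

\paragraph{Notations}
We write $[m]=\{1,\dots,m\}$ and $[t]_+=\max\{t,0\}$. The Euclidean norm is $|\cdot|$, and $\Sph$ is the unit sphere. Functions on the sample carry the inner product $\ip{f}{g}_n=\frac1n\sum_if(x_i)g(x_i)$ and the norm $\norm{\cdot}_n$. The constant function is $\one$. We set $\bar g=\ip{g}{\one}_n$ and $\Pi g=g-\bar g\one$. Operators carry the operator norm. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $d$, $\eta$ and the failure probability $\delta$. They never depend on the width $m$, the sample size $n$ or the labels. We put $N=\min\{m,n\}$.

\section{Related Work}

The two-variable recursion for a linear network on one example is due to \cite{LBDSG}; see \cite{WCZT} for large stepsizes in matrix factorization. Zhu et al.\ \cite{ZLRB} analyzed the second-order Taylor model of a ReLU network, on one example or on one-dimensional inputs, and found the window $(2/\lambda,4/\lambda)$. That model freezes the activation pattern. In the runs that decide our threshold, a constant fraction of the neurons reverse direction. The same authors observed that spikes lie in the top eigenspace of the kernel \cite{ZLRB2}.

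Meltzer et al.\ \cite{MCL} used homogeneity to show that the weight norm decreases during a catapult. For a ReLU network on one example they obtained convergence up to $4/\lambda$. We use their norm identity in Lemma~\ref{lem:small}. They also observed that activations become sparse at larger stepsizes, and switching neurons off is what drives our proof of Theorem~\ref{thm:single}.

Recent work treats spikes of stochastic GD when the kernel reduces to one or two scalars \cite{GH}, large steps near a manifold of flat minima \cite{MV}, and catapults of a minimal ReLU classifier \cite{NYMS}. To our knowledge, no earlier result locates the square-loss divergence threshold of a ReLU network on a large multi-dimensional sample.

Reducing the dynamics of wide networks by symmetry is a known device \cite{HC}. The count of sign changes in Lemma~\ref{lem:flip} follows \cite{DZPS,SY}. The invariant cone in Appendix~\ref{app:escape} is the standard one from unstable manifold theory.

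\section{Problem Setup and Preliminaries}

\paragraph{Statistical learning}
Fix $d\ge3$. The inputs $x_1,\dots,x_n$ are independent draws from the uniform distribution $\rho$ on $\Sph$. The labels $y_i\in[-1,1]$ are arbitrary. The network is
\[
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j[\ip{w_j}{x}]_+,\qquad \theta=(a_j,w_j)_{j\in[m]}.
\]

\paragraph{Empirical risk minimization via gradient descent}
We initialize $a_j^0=\sigma_j$ uniformly in $\{\pm1\}$ and $w_j^0=\omega_j$ uniformly on $\Sph$, independently of each other and of the data. The initialization is \emph{balanced}: $|a_j^0|=|w_j^0|$. Both layers follow
\[
\theta^{t+1}=\theta^t-\eta\nabla L_n(\theta^t),\qquad L_n(\theta)=\tfrac12\norm{f_\theta-y}_n^2 ,
\]
where the derivative of ReLU at zero is taken to be zero.

\paragraph{Operator representation}
We equip the parameters with the norm $\norm\theta^2=\frac1m\sum_j(a_j^2+|w_j|^2)$ and its inner product. Let $F_\theta=f_\theta/\sqrt m$ and $R_\theta=F_\theta-y/\sqrt m$, so that $L_n(\theta)=\frac m2\norm{R_\theta}_n^2$. The Jacobian of $F_\theta$ acts on $h=(h_j^a,h_j^w)_j$ by
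\[
J_\theta h(x)=\frac1m\sum_j\ind{\ip{w_j}{x}>0}\big(h_j^a\ip{w_j}{x}+a_j\ip{h_j^w}{x}\big).
\]
It satisfies $\norm{J_\theta}\le\norm\theta$, $J_\theta\theta=2F_\theta$, and $J_{u\theta}=uJ_\theta$ for $u>0$. A subscript $t$ refers to $\theta^t$. GD then reads
\begin{equation}\label{eq:gd}
\theta^{t+1}=\theta^t-\eta J_t^*R_t ,
\end{equation}
and $H_t=J_tJ_t^*$ is the tangent kernel matrix, normalized as in \cite{LBDSG}. Integrating along a segment gives
\begin{equation}\label{eq:segment}
F_\theta-F_{\theta'}=\widetilde J(\theta-\theta'),\qquad \widetilde J=\int_0^1J_{\theta'+\tau(\theta-\theta')}\,{\rm d}\tau .
\end{equation}

The population counterpart of $H_0$ is the operator $L_{\mathcal K}g(x)=\int\mathcal K(x,x')g(x')\,{\rm d}\rho(x')$, where
\[
\mathcal K(x,x')=\mathbb E_\omega\Big[\ind{\ip\omega x>0}\ind{\ip\omega{x'}>0}\big(\ip\omega x\ip\omega{x'}+\ip x{x'}\big)\Big].
\]
For any unit vector $\omega$, define
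\[
s=\int[\ip\omega x]_+\,{\rm d}\rho(x),\qquad \lambda=2s^2,\qquad \lambda'=\frac{d+1}{4d^2},\qquad \mu=\eta\lambda .
\]

\begin{proposition}\label{prop:spectrum}
We have $L_{\mathcal K}\one=\lambda\one$. On the orthogonal complement of $\one$, the norm of $L_{\mathcal K}$ is $\lambda'<\lambda$.
\end{proposition}

The proof is in Appendix~\ref{app:basic}. We also show there that $\lmax(H_0)=\lambda+O(N^{-1/2})$ with probability at least $1-\delta$. So $\mu$ is asymptotically the normalized stepsize of \cite{LBDSG}.

\section{Main Results}

We first reduce training to a planar map (Section~\ref{sec:reduce}). We then treat stepsizes above and below $4/\lambda$ (Sections~\ref{sec:above} and~\ref{sec:below}). Throughout this section $\delta\in(0,1)$ is fixed, and $N$ exceeds a constant depending on $d$, $\eta$ and $\delta$.

\subsection{Reduction to a planar map}\label{sec:reduce}

By rotation invariance, $\int x\ind{\ip wx>0}{\rm d}\rho(x)=sw/|w|$. A constant prediction error therefore moves each balanced neuron along the line through the origin that contains it. This suggests the family $\theta(p,q)$, $(p,q)\in\mathbb R^2$, given by
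\[
\theta(p,q)_j=\begin{cases}p\,(1,\omega_j),&\sigma_j=1,\\ q\,(1,-\omega_j),&\sigma_j=-1.\end{cases}
\]
Its outer weights are $p$ and $q$, and $\theta(u,-u)=u\theta^0$. On this family GD is approximated by
\begin{equation}\label{eq:map}
S(p,q)=(p-z|p|,\ q-z|q|),\qquad z=z(p,q)=\frac\mu4\big(p|p|+q|q|\big).
\end{equation}

The spike takes about $\log m$ steps to develop. Other eigenspaces can be unstable during that time, and their initial errors are as large as the top one. The next theorem shows that GD nevertheless leaves its initialization along the family.

\begin{theorem}[Reduction]\label{thm:escape}
Let $\mu>2$ and fix a neighborhood $\mathcal O$ of $(1,-1)$, on which the constants may also depend. There is a compact set $\mathcal C\subset\mathcal O\cap\{z\ne0\}$, independent of $m$ and $n$, such that the following holds with probability at least $1-\delta$. For some $T_1=\Theta(\log m)$ and some $(p,q)\in\mathcal C$,
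\[
\norm{\theta^{T_1}-\theta(p,q)}\le C(m^{-c}+n^{-1/2}),\qquad L_n(\theta^{T_1})\ge cm ,
\]
and $\norm{\theta^t-\theta^0}\le1$ for all $t\le T_1$.
\end{theorem}

Theorem~\ref{thm:escape} is proved in Appendix~\ref{app:escape}. While $|z|<1$, the map \eqref{eq:map} is the recursion of the linear model in \cite{LBDSG}. When $|z|>1$, one group of neurons is thrown through the origin. In a linear network $(a,w)$ and $(-a,-w)$ compute the same function. In a ReLU network they compute functions of opposite signs. After such a step the two groups have outer weights of the same sign, and they no longer cancel.

\subsection{Stepsizes above $4/\lambda$}\label{sec:above}

\begin{theorem}[Divergence]\label{thm:diverge}
Let $\mu>4$. With probability at least $1-\delta$, there is $T=O(\log m)$ such that
\[
L_n(\theta^{T+k})\ge m\exp(3^k)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

Theorem~\ref{thm:diverge} is proved in Appendix~\ref{app:diverge}. We cannot follow the planar map forever, because the approximation errors grow. We use it only to reach a set of networks that are large and almost of one sign. GD preserves this set whatever the directions of the neurons are. Exact symmetry of the inputs is therefore not needed.

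\begin{corollary}\label{cor:near}
Given $d$, $\mu>4$ and $\delta$, there is $\epsilon_0>0$ such that Theorem~\ref{thm:diverge} holds for every input distribution on $\Sph$ within total variation distance $\epsilon_0$ of $\rho$.
\end{corollary}

\subsection{Stepsizes below $4/\lambda$}\label{sec:below}

\begin{theorem}[Catapult or collapse]\label{thm:bounded}
Let $2<\mu<4$. With probability at least $1-\delta$, there is $T=\Theta(\log m)$ such that $\max_{t\le T}\norm{\theta^t}\le C$, $\max_{t\le T}L_n(\theta^t)=\Theta(m)$, and at least one of the following holds.
\begin{itemize}
\item[(A)] For some $u>0$ with $c\le\mu u^2\le2-c$,
\[
\norm{\theta^t-u\theta^0}\le N^{-c}\qquad\text{for }T\le t\le T+N^c .
\]
During these steps $\eta\lmax(H_t)<2$ and $L_n(\theta^t)\le CmN^{-2c}$.
\item[(B)] For $T\le t\le T+cm$ we have $\eta\lmax(H_t)\le\eta\norm{\theta^t}^2\le1$. The average of $L_n(\theta^t)$ over these steps is at most $C$.
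\end{itemize}
If $\mu\le3$, then (A) holds. If $\mu\ge3.4$, then (B) holds and
\begin{equation}\label{eq:collapse}
\lmax(H_{T+k})\le\norm{\theta^{T+k}}^2\le C\Big(\frac1k+N^{-c}+\frac km\Big)\qquad\text{for }1\le k\le cm .
\end{equation}
\end{theorem}

Theorem~\ref{thm:bounded} is proved in Appendix~\ref{app:bounded}. In (A), the spike rescales the initialization by a constant. In \eqref{eq:collapse}, the network loses all but a vanishing part of its norm and of its kernel. So the range between $2/\lambda$ and $\eta_{\max}$ contains two different phases.

\begin{remark}[Time horizon]
For general labels, Theorem~\ref{thm:bounded} excludes divergence for polynomially many steps after the spike. We do not prove boundedness for all time. For zero labels, which is the choice made in the solvable models of \cite{LBDSG,MCL}, this restriction disappears near the threshold.
\end{remark}

\begin{corollary}[Zero labels]\label{cor:zero}
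Let $y=0$. With probability at least $1-\delta$, as $t\to\infty$,
\[
L_n(\theta^t)\to0\quad\text{if }3.4\le\mu<4,\qquad\qquad L_n(\theta^t)\to\infty\quad\text{if }\mu>4 .
\]
\end{corollary}

\section{Application to the Conjectured ReLU Constant}

By Theorem~\ref{thm:diverge} and Corollary~\ref{cor:near}, a wide ReLU network diverges at $\eta=5/\lambda$, say, for an open set of input distributions. One might then guess that $c_{\rm act}=4$ for this architecture and initialization. That is also false.

\begin{theorem}\label{thm:single}
Let $n=1$ and $1\le\eta\le d^{1/8}/10$. If $m$ is sufficiently large, then with probability at least $1-\delta$ we have $L_n(\theta^t)\to0$ as $t\to\infty$. In this setting $\lmax(H_0)\to\frac{d+1}{2d}$ in probability as $m\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:single}; we have not optimized the dependence on $d$. The label may be nonzero, so the conclusion does not come from all neurons being switched off.

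Fix any normalized stepsize above $4$, for instance $12$ or $100$, and take $d$ large enough. At that value of $\eta\lmax(H_0)$, the network converges on one example and diverges on a large uniform sample. \emph{The maximum normalized stepsize is therefore not determined by the activation, the architecture and the initialization.} The proofs suggest why. On one example, an overshoot switches neurons off and removes their share of the kernel. On a large uniform sample, every nonzero weight vector is active on about half of the inputs, so this is impossible.

These results do not contradict the measurements of \cite{LBDSG} on image data. Our proofs use the balanced initialization and the absence of biases. The threshold for Gaussian initialization, for deep networks, and for strongly non-centered inputs remains open.

\newpage
\begin{center}\bf\Large Appendices\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:spectrum} and Basic Estimates}\label{app:basic}

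\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
For unit $\omega$, symmetry gives $\int x\ind{\ip\omega x>0}{\rm d}\rho=s\omega$ and $\int xx^\top\ind{\ip\omega x>0}{\rm d}\rho=I/(2d)$. Apply these identities first in $x'$ and then in $\omega$. Constants have eigenvalue $2s^2$, and linear functions have eigenvalue $\frac1{4d^2}+\frac1{4d}=\lambda'$.

The kernel is positive semidefinite and depends only on $\ip x{x'}$. By the Funk--Hecke formula \cite{DX}, $L_{\mathcal K}$ acts as a nonnegative scalar on the spherical harmonics of each degree. Its trace is $\mathcal K(x,x)=\frac{d+1}{2d}=2d\lambda'$, and the linear functions account for half of it. Every degree $\ell\ge2$ has multiplicity at least $d$, so its eigenvalue is at most $\lambda'$.

For a standard Gaussian vector $g$ we have $(2\pi)^{-1/2}=s\,\mathbb E|g|\le s\sqrt d$. Thus $\lambda\ge\frac1{\pi d}>\lambda'$ when $d\ge4$. When $d=3$, $s=\frac14$ and $\lambda=\frac18>\frac19=\lambda'$.
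\end{proof}

Let $\psi(w)=\frac1n\sum_ix_i\ind{\ip w{x_i}>0}$.

\begin{lemma}\label{lem:event}
For large $N$, the following hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(E1)] $|\psi(\omega)-s\omega|\le Cn^{-1/2}$ for all $\omega\in\Sph$.
\item[(E2)] For all $x\in\Sph$, $\sigma\in\{\pm1\}$ and $h\ge0$,
\[
\Big|\frac1m\sum_{j:\sigma_j=\sigma}[\ip{\omega_j}x]_+-\frac s2\Big|\le Cm^{-1/2},\qquad
\frac1m\#\{j:|\ip{\omega_j}x|\le h\}\le C(h+m^{-1/2}).
\]
\item[(E3)] $\norm{\Pi J_0}^2\le\lambda'+CN^{-1/2}$.
\item[(E4)] $\norm{R_0}_n\le Cm^{-1/2}$ and $|\bar R_0|\ge cm^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following uniform law \cite[Theorems 2.6.7 and 2.14.1]{VW}. Let $|g|\le1$ be fixed and let $D$ range over a class of sets of finite VC dimension. Then the empirical means of $g\one_D$ over $k$ independent samples have expected maximal deviation $O(k^{-1/2})$. Apply this to coordinate functions times half-spaces, and to slabs. This gives (E1) and (E2), since $\ip\omega x$ has a bounded density for $d\ge3$.

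For (E3), let $\Pi_\rho$ subtract the mean under $\rho$. Then $\norm{\Pi J_0h}_n^2\le\norm{\Pi_\rho J_0h}_n^2$. Given the initialization, the right side is the quadratic form of an average of $n$ independent rank-one operators of bounded norm. By Chebyshev's inequality in Hilbert--Schmidt norm, this average is within $Cn^{-1/2}$ of its mean. The mean has norm $\norm{\Pi_\rho L^{(m)}\Pi_\rho}$, where $L^{(m)}$ is $L_{\mathcal K}$ with $\mathbb E_\omega$ replaced by the average over the $\omega_j$. The same inequality gives $\norm{L^{(m)}-L_{\mathcal K}}\le Cm^{-1/2}$. Now use Proposition~\ref{prop:spectrum}.

The first part of (E4) follows from (E2). For the second, write
\[
\sqrt m\,\bar R_0=m^{-1/2}\sum_j\sigma_j\ip{\omega_j}{\psi(\omega_j)}-\bar y .
\]
Under (E1) the coefficients of the signs lie in $[s/2,1]$. Condition on the data and on the $\omega_j$. The Berry--Esseen theorem bounds the probability that $|\sqrt m\,\bar R_0|\le\gamma$ by $C_d(\gamma+m^{-1/2})$, where $C_d$ depends only on $d$. Take $\gamma$ small.
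\end{proof}

Until Appendix~\ref{app:single} we work on this event, and all arguments are deterministic. Since $(J_\theta^*\one)_j=(\ip{w_j}{\psi(w_j)},\,a_j\psi(w_j))$, (E1) and (E2) give
\begin{equation}\label{eq:top}
\norm{H_0\one-\lambda\one}_n\le CN^{-1/2}.
\end{equation}
Together with (E3), this shows that $\lmax(H_0)=\lambda+O(N^{-1/2})$. Applying (E2) at $\pm x$ also gives
\begin{equation}\label{eq:output}
\sup_x\Big|F_{\theta(p,q)}(x)-\frac{z(p,q)}{\eta s}\Big|\le C(p^2+q^2)m^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:flip}
If $\norm{\theta-\theta^0}\le r\le1$, then $\norm{J_\theta-J_0}\le C(r^{1/3}+m^{-1/4})$.
\end{lemma}

\begin{proof}
Fix $x$. If neuron $j$ has changed its activation at $x$, then $|\ip{\omega_j}x|\le|w_j-\omega_j|$. By (E2) and Markov's inequality, the fraction $\phi$ of such neurons is at most $C(h+m^{-1/2})+r^2/h^2$ for every $h>0$. Take $h=r^{2/3}$. By Cauchy--Schwarz, $|(J_\theta-J_0)v(x)|\le(r+\sqrt{2\phi})\norm v$ for every $v$.
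\end{proof}

\begin{lemma}\label{lem:step}
Let $\theta$ and $(p,q)$ be arbitrary. Put $\beta=\norm{\theta-\theta(p,q)}$ and $\varrho=|p|+|q|+\beta$, and let $\theta^+$ be the GD update of $\theta$. Then
\begin{align}
\norm{J_\theta^*\one-s\,\theta(|p|,|q|)}&\le C(\beta+\varrho n^{-1/2}),\label{eq:radial}\\
\norm{\theta^+-\theta(S(p,q))}&\le(1+C\varrho^2)\beta+C(\varrho+\varrho^3)N^{-1/2}.\label{eq:step}
\end{align}
\end{lemma}

\begin{proof}
Let $(\tilde a,\tilde w)=\theta(p,q)_j$, so that $|\tilde a|=|\tilde w|$, and let $\beta_j=|(a_j,w_j)-(\tilde a,\tilde w)|$. Since $|\psi|\le1$, the vector $(J_\theta^*\one)_j$ is within $\beta_j$ of $(\ip{\tilde w}{\psi(w_j)},\tilde a\psi(w_j))$. This suffices if $\tilde w=0$. Otherwise, (E1) and the inequality $\big|w/|w|-\tilde w/|\tilde w|\big|\le2|w-\tilde w|/|\tilde w|$ give
\[
|\tilde w|\,\big|\psi(w_j)-s\tilde w/|\tilde w|\big|\le C|\tilde w|n^{-1/2}+2\beta_j .
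\]
This bound also holds when $w_j=0$. Replacing $\psi(w_j)$ by $s\tilde w/|\tilde w|$ produces $s\,\theta(|p|,|q|)_j$. Taking the mean square over $j$ proves \eqref{eq:radial}.

By \eqref{eq:segment} and \eqref{eq:output}, $R_\theta=\frac z{\eta s}\one+e$ with $\norm e_n\le C\varrho\beta+C(1+\varrho^2)m^{-1/2}$. Hence $\theta^+=\theta-\frac zsJ_\theta^*\one-\eta J_\theta^*e$. Also $\theta(S(p,q))=\theta(p,q)-z\,\theta(|p|,|q|)$. Subtract, and use \eqref{eq:radial}, $|z|\le C\varrho^2$ and $\norm{J_\theta}\le C\varrho$.
\end{proof}

\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

Let $M_0=\max\{1,\eta\lambda'-1\}$. By Proposition~\ref{prop:spectrum} we can fix constants $M,G$ with
\[
M_0<M<G<\mu-1 .
\]
Let $r\le1$ be a small constant, and let $\mathcal U$ be the ball of radius $r$ around $\theta^0$. We write $\chi$ for quantities bounded by $C(r^{1/3}+N^{-1/4})$, with $C$ independent of $r$.

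\subsection{Growth of the top eigenspace}

Suppose that $\theta^t,\theta^{t+1}\in\mathcal U$. By \eqref{eq:gd} and \eqref{eq:segment}, $R_{t+1}=(I-\eta\widetilde JJ_t^*)R_t$. Lemma~\ref{lem:flip}, \eqref{eq:top} and (E3) give
\[
|\bar R_{t+1}+(\mu-1)\bar R_t|\le\chi\norm{R_t}_n,\qquad
\norm{\Pi R_{t+1}}_n\le M_0\norm{\Pi R_t}_n+\chi\norm{R_t}_n .
\]
By (E4) there is a constant $A\ge1$ such that
\begin{equation}\label{eq:cone}
\norm{\Pi R_t}_n\le A|\bar R_t|
\end{equation}
holds at $t=0$. If it holds at $t$, then $\norm{R_t}_n\le2A|\bar R_t|$. For small $r$ and large $N$ we obtain
\begin{equation}\label{eq:growth}
G|\bar R_t|\le|\bar R_{t+1}|\le\mu|\bar R_t| ,
\end{equation}
and $\norm{\Pi R_{t+1}}_n\le(M_0+2\chi)A|\bar R_t|\le A|\bar R_{t+1}|$. So \eqref{eq:cone} holds at $t+1$.

Put $\zeta_t=\eta s\bar R_t$. Starting from $(p_0,q_0)=(1,-1)$, define
\[
(p_{t+1},q_{t+1})=(p_t-\zeta_t|p_t|,\ q_t-\zeta_t|q_t|).
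\]
Suppose that $\theta^0,\dots,\theta^t\in\mathcal U$ and $|\zeta_t|\le1$. By \eqref{eq:cone} and \eqref{eq:growth}, the accumulated error satisfies $\sum_{k\le t}\norm{R_k}_n\le C|\zeta_t|$. Hence
\[
\norm{\theta^{t+1}-\theta^0}+2|p_{t+1}-1|+2|q_{t+1}+1|\le C_1|\zeta_t| ,
\]
with $C_1\ge1$ independent of $r$. Let $T_1$ be the first time that $|\zeta_t|\ge r/C_1$. By induction, $\theta^t$ and $\theta(p_t,q_t)$ lie in $\mathcal U$ for $t\le T_1$, and \eqref{eq:growth} holds for $t<T_1$. Since $|\zeta_0|=\Theta(m^{-1/2})$,
\begin{equation}\label{eq:T1}
T_1=\Theta(\log m),\qquad G^{T_1}\le C\sqrt m,\qquad |\zeta_t|\le CG^{t-T_1}\quad(t\le T_1).
\end{equation}
Also $L_n(\theta^{T_1})\ge\frac m2\bar R_{T_1}^2\ge cm$.

\subsection{Bounding the perturbation}

Let $\Delta_t=\theta^t-\theta(p_t,q_t)$, so that $\Delta_0=0$. Splitting $R_t=\bar R_t\one+\Pi R_t$ in \eqref{eq:gd} gives
\[
\Delta_{t+1}=\Delta_t-\eta J_t^*\Pi R_t-\frac{\zeta_t}s\big(J_t^*\one-s\,\theta(|p_t|,|q_t|)\big).
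\]
By \eqref{eq:segment} and \eqref{eq:output}, $\Pi R_t=\Pi\widetilde J\Delta_t+O(m^{-1/2})$, where $\widetilde J$ is an average over a segment in $\mathcal U$. By Lemma~\ref{lem:flip} and (E3), $\|I-\eta J_t^*\Pi\widetilde J\|\le M_0+\chi$. For $t<T_1$ we have $|\zeta_t|\le r$. For small $r$, \eqref{eq:radial} therefore yields
\[
\norm{\Delta_{t+1}}\le M\norm{\Delta_t}+Cm^{-1/2}+Cn^{-1/2}|\zeta_t| .
\]
Summing this recursion with \eqref{eq:T1}, and using $1<M<G$, we get
\[
\norm{\Delta_{T_1}}\le CM^{T_1}m^{-1/2}+Cn^{-1/2}\le C(m^{-c}+n^{-1/2}).
\]
Finally, $|z(p_{T_1},q_{T_1})-\zeta_{T_1}|\le C(\norm{\Delta_{T_1}}+m^{-1/2})$ by \eqref{eq:segment} and \eqref{eq:output}. So for large $N$ the point $(p_{T_1},q_{T_1})$ lies in
\[
\mathcal C=\{(p,q):|p-1|+|q+1|\le r,\ |z(p,q)|\ge r/(2C_1)\},
\]
and $\mathcal C\subset\mathcal O$ when $r$ is small. \qed

\section{Orbits of the Planar Map}\label{app:map}

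Let $\nu=\frac\mu2(p^2+q^2)$, so that $|z|\le\nu/2$. A prime on $p,q,z,\nu$ denotes the value after one application of $S$. Call $(p,q)$ \emph{one-signed} if $pq\ge0$. Direct computation gives
\begin{equation}\label{eq:nu}
\nu'-4=(1+z^2)(\nu-4)
\end{equation}
at every point, and the following three rules.
\begin{itemize}
\item[(S1)] If $p>0>q$ and $|z|<1$, then $p'>0>q'$, $p'q'=(1-z^2)pq$, and $z'=z(1+z^2-\nu)$.
\item[(S2)] If $p>0>q$ and $|z|\ge1$, then $(p',q')$ is one-signed.
\item[(S3)] If $(p,q)$ is one-signed, then $|z|=\nu/2$ and $(p',q')=(1-\nu/2)(p,q)$.
\end{itemize}
For $\mu\ne4$ we apply Theorem~\ref{thm:escape} with
\[
\mathcal O=\big\{p>0>q,\ |z|<0.1,\ |\nu-\mu|<\min\{0.005,|\mu-4|/2\}\big\}.
\]
Let $\mathcal A=\{p>0>q,\ \nu<2\}$. This set is open, and $S(\mathcal A)\subset\mathcal A$ by (S1) and \eqref{eq:nu}.

\begin{lemma}\label{lem:map}
Orbits starting in $\mathcal C$ satisfy (a)--(d), with step counts uniform over $\mathcal C$.
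\begin{itemize}
\item[(a)] If $\mu>4$, the orbit is one-signed after boundedly many steps, and $\nu\to\infty$ uniformly.
\item[(b)] If $2<\mu<4$ and the orbit becomes one-signed, it tends to the origin. Otherwise it enters $\mathcal A$.
\item[(c)] If $2<\mu\le3$, the orbit never becomes one-signed.
\item[(d)] If $3.4\le\mu<4$, it is one-signed after boundedly many steps.
\end{itemize}
Moreover, orbits starting in a compact subset of $\mathcal A$ converge geometrically to points $(u,-u)$ with $c\le\mu u^2\le2-c$. The constants depend only on that subset and on $\mu$.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:nu}, $\nu-4\ge(\mu-4)/2$ at all times. While $|z|<1$, (S1) gives $|z'|\ge2|z|$. So (S2) applies after boundedly many steps. From then on $|z|>2$, and $\nu-4$ grows by a factor of at least $5$ per step.

(b) By \eqref{eq:nu}, $\nu$ is nonincreasing and $\sum_tz_t^2<\infty$. On a one-signed orbit $\nu=2|z|\to0$. On any other orbit (S1) always applies. Suppose that such an orbit has $\nu\ge2$ forever. If $\nu\ge3$, then $\nu-2\ge z^2$. If $\nu<3$, then $\nu-2\ge\nu-\nu'=z^2(4-\nu)\ge z^2$. In both cases $|z'|\ge|z|$. This contradicts $\sum_tz_t^2<\infty$, since $z_0\neq0$.

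(c) We show that the conditions $|z|<1$ and $\nu\le3.01-z^2/4$, which hold on $\mathcal O$, are preserved. Since $\nu\ge2|z|$, (S1) gives
\[
|z'|\le\max\big\{|z|(2.01-1.25z^2),\ |z|(1-|z|)^2\big\}\le\min\{0.99,\ 2.01|z|\}.
\]
Also $\nu'=\nu-z^2(4-\nu)\le3.01-1.24z^2\le3.01-z'^2/4$.

(d) The inequality $4-\nu\le0.61+z^2/4$ holds on $\mathcal O$. When it holds and $|z|<1$, (S1) gives
\[
|z'|\ge|z|(2.39-1.25z^2).
\]
If $|z|\le\frac12$, then $|z'|\ge2|z|$, and \eqref{eq:nu} gives $4-\nu'\le0.61+z^2\le0.61+z'^2/4$. So after boundedly many steps $|z|>\frac12$, with the inequality still in force. The displayed lower bound is concave in $|z|$ and exceeds $1$ at both $\frac12$ and $1$. Hence $|z|\ge1$ at this step or the next, and (S2) applies.

For the last claim, note that $\nu\le2-c$ and $|z|\le1-c/2$ along these orbits. By \eqref{eq:nu}, $\prod_t(1+z_t^2)\le2$. Hence $\prod_t(1-z_t^2)$ is bounded below. By (S1), so are $|pq|$ and $\nu$. Since $z^2\le|z|\le\nu/2$,
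\[
-1+c\le1+z^2-\nu\le1-\nu/2 .
\]
Thus $z$ decays geometrically. So do the increments of $(p,q)$, and the limit has $z=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:diverge}}\label{app:diverge}

Give neuron $j$ the mass $\pi_j=|a_j||w_j|/m$. Let
\[
P=\sum_{a_j>0}\pi_j,\qquad Q=\sum_{a_j<0}\pi_j,\qquad Z=\max\{P,Q\},\qquad W=\min\{P,Q\}.
\]
A superscript $+$ denotes the value after one GD step.

\begin{lemma}\label{lem:blow}
There is $c_1\in(0,1)$ such that, for every sufficiently large $Z_0$, GD maps the set
\[
\mathcal B=\{\theta:\ Z\ge Z_0,\ \ W\le c_1Z,\ \ \norm\theta^2\le Z^{3/2}\}
\]
into itself. On $\mathcal B$ we have $Z^+\ge cZ^3$ and $\norm{R_\theta}_n\ge cZ$, with $c$ independent of $Z_0$.
\end{lemma}

\begin{proof}
The constants $c,C$ below do not depend on $c_1$ or $Z_0$. Negating all $a_j$ and all labels commutes with GD, so we may assume that $Z=P$. Neurons with $w_j=0$ have no mass and do not move, and we ignore them. Put
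\[
\hat w_j=\frac{w_j}{|w_j|},\qquad g_j=\frac1n\sum_iR_\theta(x_i)\,x_i\ind{\ip{w_j}{x_i}>0},\qquad \Phi_j=\ip{g_j}{\hat w_j}.
\]
Then $a_j^+=a_j-\eta|w_j|\Phi_j$ and $w_j^+=w_j-\eta a_jg_j$. Also $|\Phi_j|\le|g_j|\le Z+W+1\le3Z$. It follows that
\[
a_j^+|w_j^+|=-\eta^2|a_j||w_j|\,\Phi_j|g_j|+O\big(Z(a_j^2+|w_j|^2)\big).
\]
Take negative and positive parts, average over $j$, and use $\norm\theta^2\le Z^{3/2}$:
\begin{equation}\label{eq:masses}
Q^+=\eta^2\sum_j\pi_j[\Phi_j]_+|g_j|+O(Z^{5/2}),\qquad
P^+=\eta^2\sum_j\pi_j[-\Phi_j]_+|g_j|+O(Z^{5/2}).
\end{equation}

For unit vectors let $k(\omega,\omega')=\frac1n\sum_i[\ip\omega{x_i}]_+[\ip{\omega'}{x_i}]_+$. This function takes values in $[0,1]$ and is $1$-Lipschitz in each argument. By Jensen's inequality and (E1), $k(\omega,\omega)\ge s^2/2$. Partition $\Sph$ into a bounded number of cells of diameter at most $s^2/4$. Then $k\ge s^2/4$ on pairs from the same cell. Let $P_U$ be the total mass of the neurons with $a_l>0$ and $\hat w_l\in U$. Since $\Phi_j\ge\sum_l\operatorname{sgn}(a_l)\pi_lk(\hat w_j,\hat w_l)-1$,
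\begin{equation}\label{eq:cell}
\Phi_j\ge\frac{s^2}4P_U-(W+1)\qquad\text{whenever }\hat w_j\in U .
\end{equation}

Some cell has $P_U\ge cZ$. If $c_1$ is small and $Z_0$ is large, then $|g_j|\ge\Phi_j\ge cZ$ on that cell. So \eqref{eq:masses} gives $Q^+\ge cZ^3$.

By \eqref{eq:cell}, $\Phi_j$ can be negative only in cells with $P_U\le C(W+1)$. The neurons of both signs in those cells have total mass at most $C(W+1)$, and they satisfy $[-\Phi_j]_+\le W+1$. So \eqref{eq:masses} gives $P^+\le C(W+1)^2Z+CZ^{5/2}$. Therefore
\[
P^+/Q^+\le C(c_1+1/Z_0)^2+CZ_0^{-1/2}\le c_1 ,
\]
if we first take $c_1$ small and then $Z_0$ large. Thus $Z^+=Q^+\ge cZ^3\ge Z_0$ and $W^+\le c_1Z^+$. Moreover $\norm{\theta^+}^2\le CZ^2\norm\theta^2\le CZ^{7/2}\le(Z^+)^{3/2}$. Finally, (E1) gives $\norm{R_\theta}_n\ge\bar R_\theta\ge\frac s2Z-W-1\ge cZ$.
\end{proof}

\begin{proof}[Finishing the proof of Theorem~\ref{thm:diverge}]
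If $(p,q)$ is one-signed, then $\theta(p,q)$ has $W=0$ and squared norm $2Z$. It also has $Z\ge c(p^2+q^2)$, because by (E2) each sign $\sigma_j$ occurs with frequency at least $s/4$. By Lemma~\ref{lem:map}(a), there is a constant $k_0$ such that all points of $S^{k_0}(\mathcal C)$ are one-signed and give $Z\ge2Z_0$.

Let $(p,q)$ be given by Theorem~\ref{thm:escape}, and let $T=T_1+k_0$. Applying \eqref{eq:step} $k_0$ times gives
\[
\norm{\theta^T-\theta(S^{k_0}(p,q))}\le C(m^{-c}+n^{-1/2}).
\]
Between any $\theta$ and $\theta'$, each of $P$ and $Q$ changes by at most $(\norm\theta+\norm{\theta'})\norm{\theta-\theta'}$. Hence $\theta^T\in\mathcal B$ for large $N$. By Lemma~\ref{lem:blow}, $\sqrt c\,Z$ is at least cubed at every later step, and $L_n\ge c^2mZ^2/2$. Taking $Z_0$ large proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
Changing the input distribution by $\epsilon_0$ in total variation changes the means in (E1) and (E3) by at most $C\epsilon_0$. So Lemma~\ref{lem:event}, and the estimates derived from it, hold with $n^{-1/2}+\epsilon_0$ in place of $n^{-1/2}$. The proofs of Theorems~\ref{thm:escape} and~\ref{thm:diverge} only require this quantity to be below a constant.
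\end{proof}

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

\begin{lemma}\label{lem:small}
If $\eta\norm\theta^2\le1$, then $\norm{\theta^+}^2\le\norm\theta^2-\eta\norm{R_\theta}_n^2+2\eta\norm y_n^2/m$.
\end{lemma}

\begin{proof}
Since $J_\theta\theta=2F_\theta$ and $\eta\norm{J_\theta}^2\le1$,
\[
\norm{\theta^+}^2=\norm\theta^2-4\eta\ip{R_\theta}{F_\theta}_n+\eta^2\norm{J_\theta^*R_\theta}^2
\le\norm\theta^2-3\eta\norm{R_\theta}_n^2+\frac{4\eta}{\sqrt m}\norm{R_\theta}_n\norm y_n .
\]
Now use $4ab\le2a^2+2b^2$.
\end{proof}

Let $\mathcal A_0=\{\eta(p^2+q^2)<1/8\}$. On this open set $\nu<1$, so it is forward invariant by \eqref{eq:nu}. By Lemma~\ref{lem:map}(b), the increasing open sets $S^{-k}(\mathcal A\cup\mathcal A_0)$ cover $\mathcal C$. By compactness, $S^{k_0}(\mathcal C)\subset\mathcal A\cup\mathcal A_0$ for some constant $k_0$. The set $S^{k_0}(\mathcal C)\setminus\mathcal A_0$ is then a compact subset of $\mathcal A$.

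The same argument gives more in the two special ranges. If $\mu\le3$, part (c) lets us arrange that $S^{k_0}(\mathcal C)\subset\mathcal A$. If $\mu\ge3.4$, part (d) lets us arrange that $S^{k_0}(\mathcal C)$ consists of one-signed points of $\mathcal A_0$.

Let $T_2=T_1+k_0$. By Theorem~\ref{thm:escape} and \eqref{eq:step}, the iterates are bounded up to time $T_2$, and
\[
\norm{\theta^{T_2}-\theta(\xi)}\le N^{-c_0}
\]
for some $\xi\in S^{k_0}(\mathcal C)$ and a constant $c_0\in(0,\frac12)$. Bounded iterates have risk $O(m)$, and the risk at $T_1$ is at least $cm$. It remains to treat two cases.

\paragraph{Case 1: $\xi$ lies in a fixed compact subset of $\mathcal A$.}
By Lemma~\ref{lem:map}, $|S^k\xi-(u,-u)|\le Ce^{-ck}$ with $c\le\mu u^2\le2-c$. By \eqref{eq:step}, $\norm{\theta^{T_2+k}-\theta(S^k\xi)}\le C^kN^{-c_0}$ as long as the right side is at most $1$. Take $k$ to be a small multiple of $\log N$, and set $T=T_2+k$. Then
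\[
\norm{\theta^T-u\theta^0}\le\beta:=N^{-c_2}\qquad\text{for a constant }c_2\in(0,\tfrac14].
\]

Let $D_t=\theta^t-u\theta^0$, and suppose that $\norm{D_t}\le2\beta$. By \eqref{eq:segment} and \eqref{eq:output},
\[
R_t=\widetilde JD_t+O(m^{-1/2}),\qquad D_{t+1}=(I-\eta J_t^*\widetilde J)D_t+O(m^{-1/2}).
\]
By homogeneity and Lemma~\ref{lem:flip}, both $J_t$ and $\widetilde J$ are within $C\beta^{1/3}$ of $uJ_0$. For large $N$, $\eta u^2\lmax(H_0)\le2-c/2$, so $\norm{I-\eta u^2J_0^*J_0}\le1$. Hence $\norm{D_{t+1}}\le\norm{D_t}+C\beta^{4/3}$. The bound $\norm{D_t}\le2\beta$ therefore persists for $c\beta^{-1/3}$ steps. During these steps $\eta\lmax(H_t)<2$ and $\norm{R_t}_n\le C\beta$. This proves (A).

\paragraph{Case 2: $\xi\in\mathcal A_0$.}
Set $T=T_2$. Since $\eta\norm{\theta(\xi)}^2<\frac14$, we have $\eta\norm{\theta^T}^2\le\frac12$. By Lemma~\ref{lem:small}, $\eta\norm{\theta^{T+k}}^2\le1$ for $k\le m/(4\eta^2)$. Summing the inequality of the lemma over these steps gives $\sum_k\norm{R_{T+k}}_n^2\le C$. This proves (B).

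Now let $\mu\ge3.4$, so that $\xi$ is one-signed. By (S3), $\nu'=\nu(1-\nu/2)^2$, and thus $1/\nu'\ge1/\nu+1$ whenever $0<\nu\le1$. So $\nu\le1/(k+1)$ at $S^k\xi$. Let $\beta_k=\norm{\theta^{T+k}-\theta(S^k\xi)}$. As long as $\beta_k\le(k+1)^{-1/2}$, \eqref{eq:step} gives
\[
\beta_{k+1}\le\Big(1+\frac C{k+1}\Big)\beta_k+CN^{-1/2},
\]
and hence $\beta_k\le C(k+1)^{C+1}N^{-c_0}$. The condition on $\beta_k$ is therefore maintained for $k\le N^c$, with $c$ small. In this range $\norm{\theta^{T+k}}^2\le C/(k+1)$. Afterwards the squared norm grows by at most $2\eta/m$ per step, by Lemma~\ref{lem:small}. This proves \eqref{eq:collapse}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:zero}]
For $\mu>4$, use Theorem~\ref{thm:diverge}. For $3.4\le\mu<4$ we are in Case 2. With $y=0$, Lemma~\ref{lem:small} shows that the norm never increases after time $T$, and that $\sum_{t\ge T}\norm{R_t}_n^2<\infty$.
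\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

Let $(x,y)$ be the example, and let $r_j=\ip{\omega_j}x$. Then $H_0=\frac1m\sum_j\ind{r_j>0}(1+r_j^2)$, which tends to $\frac{d+1}{2d}$. Put
\[
\epsilon=2/\sqrt d,\qquad K=10\eta\epsilon,\qquad\Gamma=6\eta .
\]
The assumption on $\eta$ gives $\Gamma^3K\le\frac12$. For large $m$, with probability at least $1-\delta$,
\begin{equation}\label{eq:single}
\frac1m\sum_j|r_j|\le\epsilon,\qquad\frac1m\#\{j:r_j>\tfrac12\}\ge c,\qquad
\sup_{B\ge0}\Big|\frac1m\sum_{j:r_j>B}\sigma_jr_j\Big|\le Cm^{-1/2}.
\end{equation}
The first two bounds follow from the law of large numbers. The third is Kolmogorov's maximal inequality, applied after conditioning on the $r_j$ and sorting them.

\subsection{The active neurons}

In this appendix $z_t=\eta R_t$. Call neuron $j$ active at time $t$ if $r_j^t:=\ip{w_j^t}x>0$. An inactive neuron receives no gradient and stays inactive. An active one is updated by $(a,r)\mapsto(a-z_tr,\ r-z_ta)$. So active neurons satisfy
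\[
(a_j^t,r_j^t)=u_t(\sigma_j+b_tr_j,\ r_j+b_t\sigma_j),\qquad
u_{t+1}=u_t(1-z_tb_t),\qquad b_{t+1}=\frac{b_t-z_t}{1-z_tb_t},
\]
with $u_0=1$ and $b_0=0$. These recursions imply
\begin{equation}\label{eq:u}
u_t^2(1-b_t^2)=\prod_{k<t}(1-z_k^2).
\end{equation}
Let $B_t^\pm=\max_{k\le t}(\pm b_k)$ and $B_t=\max\{B_t^+,B_t^-\}$. We prove by induction on $t$ that
\begin{equation}\label{eq:hyp}
B_t\le\Gamma^2K\qquad\text{and}\qquad|z_k|\le\tfrac14\quad\text{for }k<t .
\end{equation}

Assume \eqref{eq:hyp}. Then $u_k>0$ and $u_k^2\le\frac43$ for $k\le t$. The active neurons are exactly those with $\sigma_j=1$ and $r_j>B_t^-$, and those with $\sigma_j=-1$ and $r_j>B_t^+$. Each has $|a_j^tr_j^t|\le2(r_j+|b_t|)$. Let $\alpha_t$ be their fraction. Once $m^{-1/2}\le\epsilon$,
\begin{equation}\label{eq:z}
|z_t|\le\eta(3\epsilon+2\alpha_t|b_t|)\le3\eta\max\{K,|b_t|\}\le\tfrac14 .
\end{equation}
Consequently
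\begin{equation}\label{eq:b}
|b_{t+1}|\le\Gamma\max\{K,|b_t|\}\le\tfrac12 .
\end{equation}

\subsection{Bounding the accumulated error}

Let $\nu_k=\eta H_k$, which is $\frac\eta m$ times the sum of $(a_j^k)^2+(r_j^k)^2$ over active neurons. For $k\le t$, \eqref{eq:u} gives $\nu_k\le6\eta\exp(-\sum_{l<k}z_l^2)$. Since the active set can only shrink,
\[
\nu_{k+1}\le\nu_k-z_k^2(4-\nu_k)-4\eta z_ky/\sqrt m .
\]
Suppose there is a first time $t_0\le t$ with $\sum_{k<t_0}z_k^2\ge\log(6\eta)$. Then $\nu_k\le1$ for $t_0\le k\le t$. Put $\Sigma=\sum_{k=t_0}^tz_k^2$. We have $\artanh b_{k+1}=\artanh b_k-\artanh z_k$, and $|\artanh z-z|\le z^2$ for $|z|\le\frac14$. Therefore $|\sum_{k=t_0}^tz_k|\le2+\Sigma$. Summing the inequality for $\nu_k$ gives
\[
0\le1-3\Sigma+4\eta m^{-1/2}(2+\Sigma),
\]
so $\Sigma\le1$ for large $m$. Whether or not $t_0$ exists, we obtain
\begin{equation}\label{eq:sum}
\sum_{k\le t}z_k^2\le\log(6\eta)+2 .
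\end{equation}
By \eqref{eq:u}, $u_t^2$ is at least a positive constant that depends only on $\eta$.

\subsection{Finishing the proof of Theorem~\ref{thm:single}}

Suppose that $b_t\ge K$; the case $b_t\le-K$ is symmetric. We split $F_{\theta^t}(x)$ into three parts.
\begin{itemize}
\item The neurons with $r_j>B_t$ are all active. They contribute
\[
\frac{u_t^2}m\sum_{r_j>B_t}\big(b_t(1+r_j^2)+\sigma_jr_j(1+b_t^2)\big).
\]
By \eqref{eq:single} and the lower bound on $u_t^2$, this is at least $cK-Cm^{-1/2}$, which exceeds $|y|/\sqrt m$ for large $m$.
\item The other active neurons with $\sigma_j=1$ contribute a nonnegative amount.
\item The other active neurons with $\sigma_j=-1$ have $b_t<r_j\le B_t$. Their fraction is at most $\epsilon/K$, and each has $a_j^tr_j^t\ge-\frac43(B_t-b_t)$.
\end{itemize}
Hence $z_t\ge-(B_t-b_t)$, and $b_{t+1}\le b_t+[-z_t]_+\le B_t$. If also $B_t^-\ge K$, then $\alpha_t\le\epsilon/K$. In that case \eqref{eq:z} gives $|z_t|\le0.3K+0.2b_t\le b_t$, so $b_{t+1}\ge0$.

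It follows that $B_t$ can increase in only two ways. The first is a step from $|b_t|<K$, which ends at $|b_{t+1}|\le\Gamma K$ by \eqref{eq:b}. The second is a step from $|b_t|\ge K$ that changes sign while $\min\{B_t^+,B_t^-\}<K$. After an increase of the second kind both $B^\pm$ are at least $K$, so it happens at most once. By \eqref{eq:b}, it multiplies $B_t$ by at most $\Gamma$. Thus $B_{t+1}\le\Gamma^2K$, which together with \eqref{eq:z} completes the induction.

So \eqref{eq:sum} holds for every $t$. Therefore $z_t\to0$, and $L_n(\theta^t)=mz_t^2/(2\eta^2)\to0$. \qed

\end{document}
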